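\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{definstance}{Definition (JSP instance)}
\newtheorem*{defschedule}{Definition (JSP schedule)}
\newtheorem*{defedge}{Definition (disjunctive edge)}
\newtheorem*{defbackbone}{Definition (backbone)}
\newtheorem*{defrandom}{Definition (random JSP instance)}
\newtheorem*{defrules}{Definition (priority rules $\pi_0$ and $\pi_\infty$)}
\newtheorem*{defspaced}{Definition (spaced list)}
\newtheorem*{hoeffding}{Hoeffding's Inequality (Hoeffding, 1963)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\lmin}{\ell_{\min}}
\newcommand{\bb}{\mathit{backbone}}

\numberwithin{equation}{section}

\begin{document}

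\title{A Short Proof of the Backbone Limits for Random Job Shop Instances with a Fixed Number of Jobs or of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Streeter and Smith on random instances of the job shop scheduling problem (JSP) with $N$ jobs, $M$ machines, uniformly random routes, and bounded i.i.d.\ durations. The theorem states that the expected fraction of disjunctive edges in the backbone tends to 1 when $N$ is fixed and $M \to \infty$, and tends to 0 when $M$ is fixed and $N \to \infty$. In each case we use schedules whose start times are given by a one-line formula. The proof needs no analysis of a greedy algorithm, no central limit theorem, and no modification of an optimal schedule. It also gives more: for fixed $N$ the expected fraction of edges outside the backbone is $O(M^{-1/3})$, and for fixed $M$ the backbone is empty except with probability exponentially small in $N$.
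\end{abstract}

\section{Introduction}

\subsection{Motivations}

This paper aims to explain, as directly as possible, why the optimal schedules of a random job shop agree on almost everything when there are few jobs and on nothing when there are few machines. A schedule must decide, for each machine and each pair of jobs, which job goes first. The \emph{backbone} consists of the decisions that all optimal schedules make in the same way. Streeter and Smith (2006) proved that the expected proportion of such decisions tends to 1 if the number of jobs $N$ is fixed and the number of machines $M$ grows, and tends to 0 if $M$ is fixed and $N$ grows.

Their proof of the first limit bounds the delays incurred by greedy priority rules, and then uses the central limit theorem to show that one such rule is exactly optimal. Their proof of the second deletes two jobs, schedules the others optimally, uses the central limit theorem to find a period in which only one machine is busy, and puts the two jobs back. We show that the delay analysis, the reinsertion, and both uses of the central limit theorem can be dropped.

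\subsection{Contributions}

We work in the model of Streeter and Smith (\S 3.3), in which routes are uniformly random and durations are i.i.d., positive and bounded. Our proof rests on two observations.

\begin{itemize}
\item \emph{Fixed $N$.} Let every job run without waiting. The resulting start times do not depend on the routes, so a direct count shows that the expected number of conflicts is bounded. One formula repairs them all. Hence all but an expected $O(M^{-1/3})$ fraction of the decisions are in the backbone (Theorem~\ref{thm:0}).

\item \emph{Fixed $M$.} Split the jobs into two halves, and let each machine serve all of one half before the other. With overwhelming probability this can be done without idle time, which is optimal. Any two jobs can be put in different halves, in either order. Hence the backbone is \emph{empty} with probability $1 - e^{-\Omega(N)}$ (Theorem~\ref{thm:inf}).
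\end{itemize}

These results imply Theorems 1 and 2 of Streeter and Smith, respectively. The entire proof is in \S 4.1 and \S 4.2, and its only outside ingredients are the inequalities of Markov, Chebyshev and Hoeffding.

Streeter and Smith also showed that in each limit a simple priority rule is optimal with probability tending to 1. Our proof does not pass through these facts, but we recover them in Corollary~\ref{cor:inf} (fixed $M$) and Appendix A (fixed $N$, durations of positive variance).

\section{Related Work}

Three lines of research bear on our argument: studies of backbone size, constructions of good schedules for few jobs, and constructions for few machines. We take them in turn and say what we borrow.

\subsection{Backbone Size}

Slaney and Walsh (2001) studied backbones in a range of optimization problems. For the JSP, Watson et al.\ (2001) observed in experiments that the backbone shrinks as the ratio of jobs to machines increases. Streeter and Smith (2006) extended these experiments and proved the two limits. Theirs is the closest work to ours and the only earlier proof we know of. We use their model and most of their notation.

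\subsection{Schedules for Few Jobs}

Letting jobs run as though machines had unlimited capacity, and removing the conflicts afterwards, is a standard method in worst-case analysis, where it is combined with random initial delays (Leighton, Maggs, \& Rao, 1994; Shmoys, Stein, \& Wein, 1994). Hromkovi\v{c} et al.\ (2007) count conflicts in this way to show that every instance with unit durations and $N = o(\sqrt{M})$ has optimal makespan $M + o(M)$. Our Lemma~\ref{lem:0} applies the same method, with the random routes taking the place of the delays.

Two further ideas come from Streeter and Smith. One is to count the pairs of operations that overlap in time and multiply by $\frac{1}{M}$. The other is that two operations at very different positions in their jobs can be ordered in only one way by a good schedule.

\subsection{Schedules for Few Machines}

For a fixed shop with many jobs, schedules with makespan close to the largest machine workload have been obtained by vector summation (Sevast'janov, 1994) and from fluid relaxations (Bertsimas \& Gamarnik, 1999; Dai \& Weiss, 2002). To exclude an edge from the backbone, however, one needs schedules that are exactly optimal. Streeter and Smith showed that for fixed $M$ a round-robin order gives such a schedule with probability tending to 1, which confirmed a conjecture of Taillard (1994). They ran the machines without idle time and used a concentration inequality to verify the job constraints. Our Lemma~\ref{lem:inf} is that argument, stated for a wider class of orders. What we add is that this class already contains orders that reverse every edge.

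\section{The Job Shop Scheduling Problem}

Throughout, $[n]$ stands for $\{1, \ldots, n\}$, and $N \ge 2$.

\subsection{Problem Definition}

\begin{definstance}
An $N$ by $M$ instance $I$ consists of jobs $J^1, \ldots, J^N$. Job $J^k$ is a sequence of operations $J^k_1, \ldots, J^k_M$. An operation $o$ has a duration $\tau(o) \in (0, \tmax]$ and a machine $m(o) \in [M]$. The \emph{route} $(m(J^k_1), \ldots, m(J^k_M))$ of each job is a permutation of $[M]$. The \emph{length} of a job and the \emph{head} of an operation are
\[
\tau(J^k) \equiv \sum_{i=1}^M \tau(J^k_i)
\qquad \text{and} \qquad
h(J^k_i) \equiv \sum_{i' < i} \tau(J^k_{i'}) .
\]
The \emph{workload} of a machine is the total duration of its operations.
\end{definstance}

\begin{defschedule}
A schedule $S$ gives each operation $o$ a start time $S(o) \ge 0$, so that $o$ occupies the interval $[S(o), S(o) + \tau(o))$. It is \emph{feasible} if
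\begin{enumerate}
\item $S(J^k_i) + \tau(J^k_i) \le S(J^k_{i+1})$ for all $k \in [N]$ and $i < M$, and
\item operations on the same machine occupy disjoint intervals.
\end{enumerate}
Its \emph{makespan} is $\ell(S) \equiv \max_o (S(o) + \tau(o))$. A feasible schedule of least makespan is \emph{optimal}, and this least makespan is denoted by $\lmin(I)$.
\end{defschedule}

Every job length and every workload is a lower bound on $\lmin(I)$.

\subsection{Disjunctive Edges and the Backbone}

\begin{defedge}
A disjunctive edge is an unordered pair of distinct operations on the same machine. A feasible schedule \emph{orients} the edge from the operation that starts first to the other one. We write $E(I)$ for the set of all $M \binom{N}{2}$ disjunctive edges.
\end{defedge}

\begin{defbackbone}
The set $\bb(I)$ consists of those edges of $E(I)$ that are oriented in the same way by all optimal schedules.
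\end{defbackbone}

Streeter and Smith call this set the $1\_\bb$. They admit only semi-active schedules, in which each operation starts as early as the job and machine orders allow. This gives the same backbone, because moving the operations of a feasible schedule as early as those orders allow preserves all orientations and does not increase the makespan.

\subsection{Random Instances and Priority Rules}

Fix a distribution $G$ on $(0, \tmax]$, with mean $\mu$ and variance $\sigma^2$. It does not depend on $N$ or $M$. Streeter and Smith assume $\sigma > 0$, which we need only in Appendix A.

\begin{defrandom}
In a random $N$ by $M$ instance, each route is a uniformly random permutation of $[M]$, each duration is drawn from $G$, and all these choices are independent.
\end{defrandom}

An event holds \emph{with high probability} (whp) if its probability tends to 1 in the limit under discussion. Implied constants may depend on $G$ and on whichever of $N$ and $M$ is fixed.

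For $A \subseteq [N]$, the \emph{round-robin list} $R(A)$ lists the operations $J^k_i$ with $k \in A$ in increasing order of $i$, and for equal $i$ in increasing order of $k$. Exactly $|A| - 1$ of its entries lie between $J^k_i$ and $J^k_{i+1}$. The next definition is used only in Corollary~\ref{cor:inf} and Appendix A.

\begin{defrules}
A priority rule goes through a list of the operations, giving each the earliest start time that is feasible together with the operations already placed (possibly in an idle gap before some of them). The rule $\pi_\infty$ uses the list $R([N])$. The rule $\pi_0$ lists whole jobs one after another: a longest job first, with ties broken by index, and then the others by index.
\end{defrules}

\section{Backbone Size in the Two Limiting Cases}

A schedule has to meet job constraints and machine constraints. In each limit we enforce one kind and find that the other kind nearly takes care of itself. With few jobs, two jobs seldom want the same machine at the same moment. The optimal makespan is then about $\mu M$, so every optimal schedule must start the $i$th operation of a job near time $\mu i$. With few machines, all machines advance through a common list of operations at almost the same speed. The job constraints then hold automatically, provided the operations of each job are far apart in the list.

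Lemma~\ref{lem:0} and Theorem~\ref{thm:0} treat the first case, and Lemma~\ref{lem:inf} and Theorem~\ref{thm:inf} the second.

\subsection{Analysis for Fixed $N$}

\begin{lemma} \label{lem:0}
Let $I$ be a random $N$ by $M$ instance. Then
\[
\E \Big[ \lmin(I) - \max_{k} \tau(J^k) \Big] \le N^2 \tmax .
\]
\end{lemma}

\begin{proof}
Say that an operation $a$ \emph{covers} an operation $o$ of another job if $h(a) \le h(o) < h(a) + \tau(a)$. Let $B$ be the set of operations that cover some operation on their own machine. An operation is covered by at most one operation of each other job, so there are at most $N^2 M$ covering pairs. These pairs are determined by the durations, and given the durations each pair shares a machine with probability $\frac{1}{M}$. Thus $\E[|B|] \le N^2$.

Let $\prec$ order the operations by increasing head, with ties broken arbitrarily. This order agrees with the order within each job. Put
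\[
S(o) \equiv h(o) + \sum_{b \in B,\ b \prec o} \tau(b) .
\]
Both terms are non-decreasing along $\prec$. Suppose that $a \prec o$ share a job or a machine. If $h(o) \ge h(a) + \tau(a)$, the first term increases by at least $\tau(a)$ from $a$ to $o$. Otherwise $a$ and $o$ lie in different jobs, they share a machine, and $a$ covers $o$. Then $a \in B$, and the second term increases by at least $\tau(a)$. So $S$ is feasible, and $\ell(S) \le \max_k \tau(J^k) + \tmax |B|$.
\end{proof}

\begin{theorem} \label{thm:0}
Let $I$ be a random $N$ by $M$ instance, and let $e$ be uniformly distributed on $E(I)$. For fixed $N$, as $M \to \infty$,
\[
\Prob[e \notin \bb(I)] = O(M^{-1/3}) .
\]
\end{theorem}

\begin{proof}
Choosing $e$ amounts to choosing two job indices and a machine, independently of $I$. Fix this choice, and write $e = \{J_i, J'_j\}$. The positions $i$ and $j$ are uniform on $[M]$, and are independent of each other and of the durations. For $s > 0$, consider three events:
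\begin{enumerate}
\item[(a)] every job length is within $s$ of $\mu M$, the head $h(J_i)$ is within $s$ of $\mu(i-1)$, and the head $h(J'_j)$ is within $s$ of $\mu(j-1)$;
\item[(b)] $\lmin(I) \le \max_k \tau(J^k) + s$;
\item[(c)] $\mu |i - j| > 5s$.
\end{enumerate}
Suppose all three hold, and let $S$ be any optimal schedule. By (a) and (b), $\ell(S)$ exceeds the length of each job by at most $3s$. So no job waits for more than $3s$ in total, and $h(o) \le S(o) \le h(o) + 3s$ for every $o$. By (a), both $S(J_i) - \mu(i-1)$ and $S(J'_j) - \mu(j-1)$ lie in $[-s, 4s]$. By (c), the operation with the smaller position starts first. This holds for every optimal $S$, so $e \in \bb(I)$.

Given $i$ and $j$, event (a) concerns $N + 2$ sums, each of at most $M$ independent durations. We apply Chebyshev's inequality to (a), Markov's inequality and Lemma~\ref{lem:0} to (b), and a direct count to (c). This gives
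\begin{equation} \label{eq:0}
\Prob[e \notin \bb(I)] \le \frac{(N+2) \sigma^2 M}{s^2} + \frac{N^2 \tmax}{s} + \frac{10 s / \mu + 1}{M} .
\end{equation}
Now take $s = M^{2/3}$.
\end{proof}

\subsection{Analysis for Fixed $M$}

We use the following standard bound.

\begin{hoeffding}
If $W$ is a sum of $N$ independent random variables with values in $[0, \tmax]$, then for all $x > 0$,
\[
\Prob \big[ |W - \E[W]| \ge x \big] \le 2 \exp \left( - \frac{2 x^2}{N \tmax^2} \right) .
\]
\end{hoeffding}

\begin{defspaced}
Let $T$ be an ordering of all the operations $J^k_i$, specified by their indices $(k,i)$ before the instance is drawn. We call $T$ \emph{spaced} if, for all $k \in [N]$ and $i < M$, the operation $J^k_i$ precedes $J^k_{i+1}$ and at least $\frac{N}{3}$ entries lie between them. We write $S_T$ for the schedule in which each machine performs its operations in the order $T$, starting at time 0 and without pause.
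\end{defspaced}

\begin{lemma} \label{lem:inf}
Let $I$ be a random $N$ by $M$ instance, let $T$ be a spaced list, and let $c = \mu^2 / (18 \tmax^2)$. Then $S_T$ is feasible and optimal with probability at least $1 - 2 N M^2 e^{-cN/M^2}$.
\end{lemma}

\begin{proof}
The schedule $S_T$ meets the machine constraints, and its makespan is the largest workload. So we need only verify the job constraints.

Let $W_{\bar m}(t)$ be the total duration of those among the first $t$ entries of $T$ that use machine $\bar m$. Its mean is $\frac{\mu t}{M}$. It is a sum of $N$ independent terms in $[0, \tmax]$, one for each job. Put $x = \frac{\mu N}{6M}$. By Hoeffding's inequality and a union bound, with the stated probability we have
\[
\Big| W_{\bar m}(t) - \frac{\mu t}{M} \Big| \le x \qquad \text{for all } \bar m \in [M],\ t \in [NM] .
\]
Let $a$ and $o$ be successive operations of a job, at positions $t$ and $u$ in $T$. Since $u - 1 \ge t + \frac{N}{3}$,
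\[
S_T(a) + \tau(a) = W_{m(a)}(t) \le \frac{\mu t}{M} + x \le \frac{\mu (u-1)}{M} - x \le W_{m(o)}(u-1) = S_T(o) . \qedhere
\]
\end{proof}

Taking $T = R([N])$ recovers Lemma 2 and Corollary 2 of Streeter and Smith.

\begin{corollary} \label{cor:inf}
Let $I$ be a random $N$ by $M$ instance. For fixed $M$, whp as $N \to \infty$, the rule $\pi_\infty$ produces an optimal schedule in which no machine pauses before it finishes, and $\lmin(I)$ equals the largest workload.
\end{corollary}

\begin{proof}
The list $T = R([N])$ is spaced. Whenever $S_T$ is feasible, induction along $T$ shows that $\pi_\infty$ produces $S_T$.
\end{proof}

Joining two round-robin lists end to end gives the theorem.

\begin{theorem} \label{thm:inf}
Let $I$ be a random $N$ by $M$ instance. For fixed $M$, as $N \to \infty$,
\[
\Prob[\bb(I) \ne \emptyset] \le e^{-\Omega(N)} .
\]
\end{theorem}

\begin{proof}
Let $N \ge 9$. For each ordered pair $(k, k')$ of distinct job indices, fix a partition of $[N]$ into sets $A \ni k$ and $A' \ni k'$, each of size at least $\lfloor N/2 \rfloor$. Let $T$ be $R(A)$ followed by $R(A')$. This list is spaced, since $\lfloor N/2 \rfloor - 1 \ge N/3$. In $S_T$, job $J^k$ precedes job $J^{k'}$ on every machine. So if all $N(N-1)$ of these schedules are optimal, then every edge has both orientations among the optimal schedules. By Lemma~\ref{lem:inf},
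\begin{equation} \label{eq:inf}
\Prob[\bb(I) \ne \emptyset] \le 2 N^3 M^2 e^{-cN/M^2} ,
\end{equation}
which proves the theorem.
\end{proof}

\subsection{Discussion}

For fixed $N$, Streeter and Smith count overlaps in a greedy schedule. There, whether two operations overlap depends on earlier delays, and hence on the routes. They deal with this dependence by comparing a conditioned instance with an instance on $M - 1$ machines, and give the details for $N = 2$. In Lemma~\ref{lem:0} the dependence never arises, because heads do not involve the routes. In addition, Theorem~\ref{thm:0} uses only an upper bound on $\lmin(I)$. It is unnecessary to find an optimal schedule, or to show that the longest job is well separated from the others.

For fixed $M$, the original proof must reinsert two jobs into a schedule, in two different ways, without losing optimality. To make room for them it shows that the largest workload is well separated from the others. In Theorem~\ref{thm:inf} the desired orientation is built into the list, so both steps disappear. Since neither of our proofs needs a separation, both remain valid when all durations are equal.

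\section{Limitations and Extensions}

As in the work of Streeter and Smith, the two theorems hold one parameter fixed. The bounds \eqref{eq:0} and \eqref{eq:inf} are explicit, however, and they allow both parameters to grow.

\begin{itemize}
\item \emph{Slowly growing $N$.} If $M \to \infty$ and $N = o(\sqrt{M})$, then a random edge is in the backbone whp. Indeed, for any fixed $\epsilon > 0$ and $s = \epsilon M$, the right side of \eqref{eq:0} is $10 \epsilon / \mu + o(1)$.
\item \emph{Slowly growing $M$.} If $N \to \infty$ and $M = o(\sqrt{N / \log N})$, then the right side of \eqref{eq:inf} tends to 0, so the backbone is empty whp.
\end{itemize}

These bounds do not cover every sequence with $\frac{N}{M} \to 0$ or $\frac{N}{M} \to \infty$, and we do not claim that the rate $M^{-1/3}$ is best possible. We also do not revisit the separate results of Streeter and Smith on random schedules and on big valleys.

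\section{Conclusions}

Both backbone limits follow from schedules that can be written down directly. For fixed $N$, we start from the heads and add one delay for each conflict. For fixed $M$, we serve two halves of the jobs in turn. Table 1 collects what we have proved.

\begin{center}
Table 1. Random instances in the two limiting cases.

\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{| p{3.6cm} | p{5cm} | p{5cm} |}
\hline
 & Fixed $N$, $M \to \infty$ & Fixed $M$, $N \to \infty$ \\ \hline
Backbone & Expected fraction of edges \newline $1 - O(M^{-1/3})$ (Theorem~\ref{thm:0}) & Empty with probability \newline $1 - e^{-\Omega(N)}$ (Theorem~\ref{thm:inf}) \\ \hline
$\lmin(I)$, whp & Largest job length, if $\sigma > 0$ \newline (Proposition~\ref{prop:0}) & Largest workload \newline (Corollary~\ref{cor:inf}) \\ \hline
Optimal rule, whp & $\pi_0$, if $\sigma > 0$ (Proposition~\ref{prop:0}) & $\pi_\infty$ (Corollary~\ref{cor:inf}) \\ \hline
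\end{tabular}
\end{center}

\section*{Appendix A: An Additional Proof}

The following is Corollary 1 of Streeter and Smith (2006). It is not used in \S 4. We include it so that both of their results on optimal priority rules are proved here. The comparison of the delays with the gaps between job lengths is theirs; we bound the delays by revealing the routes one step at a time.

\begin{proposition} \label{prop:0}
Let $I$ be a random $N$ by $M$ instance, and suppose that $\sigma > 0$. For fixed $N$, whp as $M \to \infty$, the rule $\pi_0$ produces a schedule of makespan $\max_k \tau(J^k)$, which is therefore optimal.
\end{proposition}

\begin{proof}
Let $b = \lceil M^{1/8} \rceil$. Whp the durations have two properties:
\begin{enumerate}
\item[(a)] any $b$ consecutive operations of a job have total duration greater than $\tmax$;
\item[(b)] any two job lengths differ by more than $M^{1/4}$.
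\end{enumerate}
For (a), let $q = \E[e^{-X}] < 1$, where $X$ has distribution $G$. By Markov's inequality, a sum of $b$ durations is at most $\tmax$ with probability at most $e^{\tmax} q^b$, and there are at most $NM$ sums to consider. For (b), the central limit theorem shows that the difference of two job lengths, divided by $\sqrt{M}$, converges in distribution to a normal variable of variance $2\sigma^2 > 0$.

Condition on any durations satisfying (a) and (b). This fixes the list used by $\pi_0$ and leaves the routes independent and uniform. Reveal the machines of the operations in the order of the list. Just before the machine of $o = J^k_i$ is revealed, the start times of all earlier entries are known. So is the time $r$ at which $J^k_{i-1}$ ends (put $r = 0$ if $i = 1$).

The interval $[r, r + \tau(o))$ meets at most $b + 1$ operations of each earlier job, since otherwise it would contain $b$ consecutive operations of that job, contrary to (a). It meets no earlier operation of $J^k$. The machine $m(o)$ is uniform among the $M - i + 1$ machines that $J^k$ has not yet used. Hence $o$ starts later than $r$ with probability at most $N(b+1)/(M - i + 1)$. Each of the fewer than $N$ operations already on $m(o)$ excludes an interval of start times of length at most $2\tmax$, so $o$ never waits longer than $2N\tmax$.

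The expected total waiting time of all operations is therefore at most
\[
N \sum_{i=1}^{M} \frac{N(b+1)}{M - i + 1} \cdot 2N\tmax = O(M^{1/8} \log M) .
\]
By Markov's inequality, the total is less than $M^{1/4}$ whp. The longest job is placed first and never waits, and by (b) every other job then finishes before it.
\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{2pt}}

\item Bertsimas, D., \& Gamarnik, D. (1999). Asymptotically optimal algorithms for job shop scheduling and packet routing. \emph{Journal of Algorithms}, 33, 296--318.

\item Dai, J. G., \& Weiss, G. (2002). A fluid heuristic for minimizing makespan in job shops. \emph{Operations Research}, 50(4), 692--707.

\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.

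\item Hromkovi\v{c}, J., M\"{o}mke, T., Steinh\"{o}fel, K., \& Widmayer, P. (2007). Job shop scheduling with unit length tasks: Bounds and algorithms. \emph{Algorithmic Operations Research}, 2(1), 1--14.

\item Leighton, F. T., Maggs, B. M., \& Rao, S. B. (1994). Packet routing and job-shop scheduling in $O(\text{congestion} + \text{dilation})$ steps. \emph{Combinatorica}, 14(2), 167--186.

\item Sevast'janov, S. V. (1994). On some geometric methods in scheduling theory: A survey. \emph{Discrete Applied Mathematics}, 55, 59--82.

\item Shmoys, D. B., Stein, C., \& Wein, J. (1994). Improved approximation algorithms for shop scheduling problems. \emph{SIAM Journal on Computing}, 23(3), 617--632.

\item Slaney, J., \& Walsh, T. (2001). Backbones in optimization and approximation. In \emph{Proceedings of the 17th International Joint Conference on Artificial Intelligence}, 254--259.

\item Streeter, M. J., \& Smith, S. F. (2006). How the landscape of random job shop scheduling instances depends on the ratio of jobs to machines. \emph{Journal of Artificial Intelligence Research}, 26, 247--287. arXiv:1110.0024.

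\item Taillard, E. (1994). Parallel taboo search techniques for the job shop scheduling problem. \emph{ORSA Journal on Computing}, 6(2), 108--117.

\item Watson, J.-P., Beck, J. C., Howe, A. E., \& Whitley, L. D. (2001). Toward an understanding of local search cost in job-shop scheduling. In \emph{Proceedings of the Sixth European Conference on Planning}.

\end{list}

\end{document}
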